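# Log Canonical Thresholds and Optimal Rates for Clustering at the First Split

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the familiar rate $n^{-\alpha\theta/(2\alpha+d)}$ for the clusters at the first split level remains optimal for densities of smoothness $\alpha\ge2$ and flatness exponent $\theta$. It is optimal for all such parameters exactly when $d\ge 4$. For sufficiently smooth planar densities, the optimal rate is obtained by rounding $\theta$ up to the next log canonical threshold of a plane curve. In dimension three, every $\theta>41/42$ is likewise rounded up to $1$. On the line, the clusters can even be easier to learn than a level set at a known level.

## 1 Introduction

Density-based methods such as DBSCAN, Ester et al. (1996), follow Hartigan (1975) in regarding the connected components of a level set $\{h\ge\rho\}$ as the clusters of the density $h$. Building on Steinwart (2011), Sriperumbudur and Steinwart (2012) modified DBSCAN so that it finds the first level $\rho^*$ at which this set splits. They assume that $h$ is Hölder continuous with exponent $\alpha\le 1$ and satisfies the flatness condition of Polonik (1995),

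$$\mu(\{|h-\rho^*|\le s\})\le Ls^\theta,\qquad s>0. \tag{1}$$

Their algorithm then learns the two clusters at essentially the rate $n^{-\alpha\theta/(2\alpha+d)}$, which they regard as optimal because it is the rate for a single level set. The goal of this paper is to find out whether this formula is still the right one for smooth densities.

Later work suggests that it is. Steinwart (2015) and Steinwart et al. (2023) extend the analysis under geometric assumptions, and the former conjectures that its rates are essentially optimal. Wang et al. (2019) show that, for every $\alpha$, estimating the cluster tree is as hard as estimating $h$ uniformly. Combining such uniform estimates with (1) gives the rate above for every $\alpha$, and we know of no better bound under these assumptions. The available lower bounds, however, do not reach very smooth densities. Rigollet and Vert (2009) require $\alpha\theta\le1$ for level sets, and Audibert and Tsybakov (2007) require $\alpha\theta\le d$ for classification.

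For level sets this restriction may seem harmless, since almost every level of a sufficiently smooth density is regular and has $\theta=1$. The level $\rho^*$ is different. The topology changes there, so it is always a critical value, and (1) is an assumption on the singularities of $h$. Singularities cannot produce every exponent. For example, a planar $C^3$ function with a degenerate critical zero is $O(s)$ on a rectangle with sides $s^{1/2}$ and $s^{1/3}$. Any $\theta>5/6$ therefore excludes such zeros, and (1) improves itself to a bound of order $s\log(1/s)$.

We show that this effect governs the minimax rate in low dimensions. In the plane we find the optimal exponent for every $\theta\in(0,1)$ once $\alpha$ is large. It is a step function of $\theta$ with infinitely many steps, so the familiar rate is polynomially suboptimal for all but countably many $\theta$. In dimension three the exponent jumps from $41/42$ to $1$. From dimension four on the effect disappears, and we determine the risk up to constants.

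Our analysis borrows from singularity theory. The thresholds of plane curves were described by Kuwata (1999); see Collins (2018) for the real case. The number $41/42$ appears in the complex setting in Kollár (1994). We use the two-variable theorems of Varchenko (1976) and Karpushkin (1986), in the form given by Phong et al. (1999).

These results do not settle our question, for three reasons. First, they concern analytic functions, whereas we need bounds that are uniform over a Hölder ball. Second, although complex thresholds are stable under perturbation in every dimension (Demailly and Kollár, 2001), Varchenko showed that real ones are unstable in three variables. We prove that this instability cannot occur above $41/42$, and we adapt the idea behind his example to obtain the lower bound for $d\ge4$. Third, the densities in a lower bound must not have any additional cluster.

Section 2 introduces the model and collects the facts we need about thresholds. Section 3 presents the algorithm. Section 4 shows that flatness improves itself in dimensions two and three, and Section 5 derives the optimal rates.

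## 2 Preliminaries: Clusters, flatness, and thresholds

Throughout, $X:=[-1,1]^d$ and $\mu$ is the Lebesgue measure. We write $B(x,r)$ for a closed Euclidean ball and $2B$ for the concentric double of a ball $B$. Positive constants $c,C$ may change from line to line. They may depend on the fixed parameters, but not on $n$, $s$, or the density.

**Clusters.** For a continuous density $h$, let $M_\rho:=\{x\in X:h(x)\ge\rho\}$. For these level sets, the definition used by Sriperumbudur and Steinwart (2012) reads as follows.

**Definition 2.1.** *The density $h$ can be clustered between $\rho^*$ and $\rho^{**}>\rho^*$ if $M_\rho$ is connected for $\rho\le\rho^*$ and has exactly two components, both meeting $M_{\rho^{**}}$, for $\rho\in(\rho^*,\rho^{**}]$. The increasing unions of these components as $\rho\searrow\rho^*$ are the clusters $A_1^*$ and $A_2^*$.*

**The model.** Let $\alpha\ge2$ and $\ell:=\lceil\alpha\rceil-1$. Let $\|h\|_\alpha$ be the usual Hölder norm on $\mathbb R^d$, which controls the derivatives up to order $\ell$ and the $(\alpha-\ell)$-Hölder constants of those of order $\ell$. For $\theta\in(0,1]$, let $\mathcal P$ be the set of densities $h$ that

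- vanish outside $X$ and satisfy $\|h\|_\alpha\le L$,
- can be clustered between some $\rho^*\ge1/L$ and $\rho^{**}=\rho^*+1/L$,
- satisfy (1) on $X$.

In particular, the clusters stay away from $\partial X$, which we use in Section 4. For a sample $D$ of $n$ independent observations, the minimax risk is

$$R_n:=\inf_{B_1,B_2}\ \sup_{h\in\mathcal P}\ \mathbb E\big[\mu(B_1(D)\triangle A_1^*)+\mu(B_2(D)\triangle A_2^*)\big],$$

where the better of the two labelings is used. We also write

$$\varepsilon_n:=\Big(\frac{\log n}{n}\Big)^{\frac{\alpha}{2\alpha+d}},\qquad V(s):=\sup_{h\in\mathcal P}\mu(X\cap\{|h-\rho^*|\le s\}).$$

**Thresholds.** Let $g$ be real-analytic near $0$. Its real log canonical threshold $\operatorname{lct}(g)$ is the supremum of all $\lambda$ for which $|g|^{-\lambda}$ is integrable near $0$, with $\operatorname{lct}(0):=0$.

We say that $g$ *admits the weights* $w\in[0,\infty)^d$ if every monomial $x^\beta$ in its Taylor series satisfies $\langle w,\beta\rangle\ge1$. Then $g=O(s)$ on a box with sides $cs^{w_1},\dots,cs^{w_d}$, and $g$ also admits all larger weights.

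For $d=2$, the Newton polygon of $g$ is the convex hull of the quadrants $\beta+[0,\infty)^2$ attached to these monomials. The Newton distance is the smallest $t$ for which $(t,t)$ lies in the polygon. We use three known results.

$(a_1)$ **Van der Corput's lemma** (see Carbery et al., 1999). If $|f^{(i)}|\ge A>0$ on an interval, $i\ge1$, then $\{|f|\le s\}$ consists there of at most $i$ intervals, of total length at most $C_i(s/A)^{1/i}$.

$(a_2)$ **Adapted coordinates** (Varchenko, 1976; Phong et al., 1999). Let $d=2$, $g\not\equiv0$, $g(0)=0$ and $\nabla g(0)=0$. Then there are analytic coordinates centered at $0$ in which the Newton distance equals $1/\operatorname{lct}(g)$. A supporting line of the polygon shows that, in these coordinates, $g$ admits weights with sum $\operatorname{lct}(g)$.

$(a_3)$ **Stability** (Karpushkin, 1986; Phong et al., 1999). Let $d=2$, $0<\lambda<\operatorname{lct}(g)$, and let $g$ be holomorphic on a complex neighborhood $\Omega$ of $0$. Then there is a real neighborhood $U$ of $0$ such that $\int_U|\tilde g|^{-\lambda}d\mu$ is bounded over all real-analytic $\tilde g$ that are holomorphic on $\Omega$ and sufficiently close to $g$ in the supremum norm on $\Omega$.

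**Definition 2.2.** *Let $\Theta$ be the set of all numbers*

$$\vartheta=\frac{p+q}{pq+aq+bp}\le1$$

*with integers $p,q\ge1$ and $0\le a,b<1/\vartheta$.*

The set $\Theta$ contains every $1/m$, as $a=b=0$ and $p=q=2m$ show. Its largest elements are $1,\frac56,\frac34,\frac7{10},\frac23$. The next lemma records some well-known properties.

**Lemma 2.3.** *Let $g$ be analytic near $0\in\mathbb R^2$ with $g(0)=0$ and $\nabla g(0)=0$.*

*i) For every $\theta\in(0,1]$, the numbers $\theta^+:=\min(\Theta\cap[\theta,1])$ and $\theta^-:=\max(\Theta\cap(0,\theta))$ exist.*

*ii) If $g\not\equiv0$, then $\operatorname{lct}(g)\in\Theta$.*

*iii) If $\operatorname{lct}(g)<1/2$, there are analytic coordinates $(u,v)$ in which all terms of $g$ of degree at most four are divisible by $u^3$, and in which $g$ admits the weights $(\frac4{15},\frac15)$ or $(\frac13,\frac17)$.*

*Proof.* i) Consider a sequence of distinct $\vartheta\in\Theta$ with a positive limit. Then $a$, $b$ and $\min\{p,q\}$ are bounded. By symmetry and passing to a subsequence, we may assume that $a,b,p$ are constant and $q\to\infty$. The condition $b<1/\vartheta$ means $b<p+a$, and

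$$\frac1\vartheta=p+a-\frac{p(p+a-b)}{p+q}.$$

Hence every positive accumulation point of $\Theta$ belongs to $\Theta$ and is approached only from above.

ii) Let $t\ge1$ be the Newton distance in $(a_2)$. If $(t,t)$ is a vertex or lies on an unbounded edge, then $t$ is an integer. Otherwise it lies inside an edge from $(a+p,b)$ to $(a,b+q)$, and $1/t$ has the form in Definition 2.2.

iii) By $(a_2)$, $g$ admits weights $w_1\ge w_2$ with $w_1+w_2<1/2$. This excludes every monomial $u^iv^k$ with $i\le2$ and $i+k\le4$. If $u^3$ is absent, all monomials are multiples of $u^4$, $u^3v$, $u^2v^3$, $uv^4$ or $v^5$, which gives the first pair of weights. If $u^3$ is present, then $w_1\ge1/3$, so $w_2<1/6$ and $w_1+4w_2<1$. All monomials are then multiples of $u^3$, $u^2v^3$, $uv^5$ or $v^7$, which gives the second pair. $\square$

## 3 The Clustering Algorithm

We use the scan of Steinwart (2011) and Sriperumbudur and Steinwart (2012), with a higher-order kernel and with grid cubes in place of balls around samples.

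Let $\hat h$ be the kernel density estimator with bandwidth $\varepsilon_n^{1/\alpha}$ and a bounded, compactly supported kernel of order $\ell$. Divide $X$ into closed cubes of side $1/n$, and let $\mathcal M_\rho$ be the union of those whose center satisfies $\hat h\ge\rho$. Put $\varepsilon:=C\varepsilon_n$ with $C$ sufficiently large. The usual bias bound, Bernstein's inequality and a union bound over the centers show that, with probability at least $1-1/n$,

$$M_{\rho+\varepsilon}\subset\mathcal M_\rho\subset M_{\rho-\varepsilon}\qquad\text{for all }\rho. \tag{2}$$

**Algorithm 1**

1. For $\rho=\varepsilon,2\varepsilon,\dots$, keep the components of $\mathcal M_\rho$ that meet $\mathcal M_{\rho+2\varepsilon}$.
2. Stop at the first level $\hat\rho$ at which the number of kept components differs from one.
3. Return the components kept at level $\hat\rho+2\varepsilon$ if there are two, and two empty sets otherwise.

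The following version of their analysis reduces the statistical upper bound to a bound on $V$. Note that the algorithm does not use $\theta$.

**Theorem 3.1.** *For all sufficiently large $n$, the risk of Algorithm 1 on $\mathcal P$ is at most $V(C\varepsilon_n)+C/n$.*

*Proof.* Assume (2) and $7\varepsilon\le1/L$, and let $\rho\le\rho^{**}-3\varepsilon$. A kept component meets $M_{\rho+\varepsilon}\subset\mathcal M_\rho$. It therefore contains a component of $M_{\rho+\varepsilon}$, and hence one of $M_{\rho^{**}}$. Conversely, every component meeting $M_{\rho^{**}}$ is kept.

Thus one component is kept if $\rho+\varepsilon\le\rho^*$, and two are kept if $\rho-\varepsilon>\rho^*$. It follows that $\hat\rho+2\varepsilon\in(\rho^*+\varepsilon,\rho^*+4\varepsilon]$, and the returned sets satisfy

$$A_i^*\cap M_{\rho^*+5\varepsilon}\subset B_i\subset A_i^*,\qquad i=1,2. \tag{3}$$

The loss is then at most $V(5\varepsilon)$. When (2) fails, it is at most $2\mu(X)$. $\square$

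## 4 Flatness in Low Dimensions

In this section we show that $V(s)$ can be polynomially smaller than $s^\theta$. We first treat Taylor polynomials and then pass to the densities themselves.

All polynomials below are real and have degree at most $\ell$. We call $P$ *$\lambda$-stable* at a point if that point has a neighborhood $U$ such that $\int_U|Q|^{-\lambda}d\mu$ is bounded over all polynomials $Q$ near $P$. Taking finite subcovers gives the following observation.

$(b)$ If every member of a compact set $\mathcal K$ of polynomials is $\lambda$-stable at every point of a compact set $Z$, then $\int_U|Q|^{-\lambda}d\mu$ is bounded for some neighborhood $U$ of $Z$ and all $Q$ near $\mathcal K$.

Our first lemma replaces $(a_3)$ in three variables.

**Lemma 4.1.** *Let $d=3$ and $\ell\ge3$. If a polynomial $P$ does not admit, in any analytic coordinates at $0$, weights $w_i\ge1/7$ with sum at most $41/42$, then $P$ is $\lambda$-stable at $0$ for all $\lambda<1$.*

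*Proof.* Fix $\lambda\in(1/2,1)$ and denote the coordinates by $x,y,z$. If $P(0)\ne0$ or $\nabla P(0)\ne0$, stability is immediate. Moreover, $P$ cannot vanish to order four or more, since it would then admit $(\frac14,\frac14,\frac14)$.

*Zeros of order two.* We may assume $\partial_x^2P(0)\ne0$. For $Q$ near $P$, let $g_Q(y,z)$ be the critical value of $x\mapsto Q(x,y,z)$ near $0$. This function is holomorphic on a fixed complex neighborhood and depends continuously on $Q$. By the Morse lemma with parameters, $Q=\pm\tilde x^2+g_Q(y,z)$, where $|\partial_x\tilde x|$ is bounded above and below uniformly in $Q$. Hence, locally,

$$\int|Q|^{-\lambda}\,dx\le C|g_Q(y,z)|^{1/2-\lambda}.$$

By $(a_3)$, $P$ is therefore stable whenever $\operatorname{lct}(g_P)\ge1/2$. Otherwise Lemma 2.3 shows that $P$ admits $(\frac12,\frac4{15},\frac15)$ or $(\frac12,\frac13,\frac17)$, and both are excluded.

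*Zeros of order three.* Let $T$ be the cubic part of $P$. We first note that

$$T\text{ is not of the form }ax^2z+\tilde T(x,y)\text{ in any linear coordinates,} \tag{4}$$

for otherwise $P$ would admit $(\frac38,\frac13,\frac14)$, whose sum is $23/24$. In particular, $\nabla^2T(\xi)\neq0$ for $\xi\ne0$, since $\nabla^2T(\xi)=0$ would make $T$ constant in the direction $\xi$.

We claim that every polynomial $S=T+(\text{terms of degree}\le2)$ is stable at every point where it does not vanish to order three. Translations preserve this form, so it suffices to consider a zero of order two at the origin and to show that $\operatorname{lct}(g_S)\ge1/2$.

Suppose not. By Lemma 2.3, $g_S$ has no quadratic part. Up to sign and a linear change of coordinates, we thus have

$$S=x^2+T_0+xT_1+x^2T_2+x^3T_3,$$

where $T_i$ is a form of degree $3-i$ in $(y,z)$. Solving $\partial_xS=0$ gives $g_S=T_0-\frac14T_1^2E$, with $E$ analytic and $E(0)=1$.

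Choose $y$ as the linear part of the coordinate $u$ in Lemma 2.3. Then $T_0=ky^3$ for some $k\in\mathbb R$. Moreover, the quartic part $-T_1^2/4$ is divisible by $y^2$, and even by $y^3$ if $k=0$. Thus $T_1=y(ay+bz)$, where $k=0$ implies $b=0$. Since $b=0$ contradicts (4), both $b$ and $k$ are nonzero. As $s\to0$, we have

$$s^{-1}g_S(s^{1/3}y,s^{1/6}z)\longrightarrow g_0:=y^2(ky-b^2z^2/4)$$

uniformly on bounded complex sets. The substitution $y=z^2t$ shows that $|g_0|^{-\lambda'}$ is locally integrable for $1/3<\lambda'<1/2$. Rescaling does not change the threshold, so $(a_3)$ gives $\operatorname{lct}(g_S)\ge1/2$. This contradiction proves the claim.

We now pass to $P$ by a rescaling argument of the kind used by Karpushkin. For $Q$ near $P$, put

$$r_Q(\xi):=\max_{|\beta|\le2}|\partial^\beta Q(\xi)|^{1/(3-|\beta|)},\qquad Q_{\xi,t}:=t^{-3}Q(\xi+t\,\cdot\,).$$

By the claim and $(b)$, the integral of $|S|^{-\lambda}$ over the shell $\{1/2\le|\xi|\le1\}$ is bounded for $S$ in some neighborhood $\mathcal N$ of $T$. The coefficients of $Q_{\xi,t}$ of degree $i\le2$ are $O((r_Q(\xi)/t)^{3-i})$, and those of degree at least four are $O(t)$. Hence there are $A,t_0>0$ such that $Q_{\xi,t}\in\mathcal N$ whenever $(Q,\xi)$ is close to $(P,0)$ and $Ar_Q(\xi)\le t\le t_0$, $t>0$. We take $t_0$ so small that $\nabla^2P$ has no zero in $B(0,t_0)\setminus\{0\}$.

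Let $\xi_0$ minimize $r_Q$ over $B(0,t_0)$, and let $r$ be the minimum. Both $\xi_0$ and $r$ tend to zero as $Q\to P$. The region $Ar\le|\xi-\xi_0|\le t_0$ contributes at most $C\sum_{i\ge0}(2^{-i}t_0)^{3-3\lambda}\le C$ to $\int|Q|^{-\lambda}d\mu$, as we see by summing over dyadic shells.

If $r>0$, the ball $B(\xi_0,Ar)$ remains. As $Q\to P$, the polynomial $Q_{\xi_0,r}$ approaches the compact set of all $S=T+(\text{terms of degree}\le2)$ with $r_S(0)=1$ and $r_S\ge1$ on $B(0,A)$. These polynomials have no zero of order three in $B(0,A)$. By the claim and $(b)$, the remaining ball contributes at most $Cr^{3-3\lambda}$. $\square$

We can now state the main result of this section.

**Theorem 4.2.** *Assume one of the following.*

*i) $d=2$, $\alpha>(1+1/\theta)/(\theta-\theta^-)$, and $0<\lambda<\theta^+$.*

*ii) $d=3$, $\theta>41/42$, $\alpha>21$, and $0<\lambda<1$.*

*Then $V(s)\le Cs^\lambda$ for all $s>0$.*

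At accuracy $s$, a density looks like a polynomial only on balls of radius $s^{1/\alpha}$. Summing a polynomial bound over all such balls would lose $d/\alpha$ in the exponent. The proof avoids this loss by using (1) a second time, to show that only polylogarithmically many balls contain seriously degenerate points.

*Proof.* Let $\mathcal F$ be the closure of $\{h-\rho^*:h\in\mathcal P\}$ in $C^\ell$. It is compact by the Arzelà–Ascoli theorem. Every $f\in\mathcal F$ has $\|f\|_\alpha\le C$, satisfies $f\le-1/L$ outside $X$, and satisfies $\mu(\{|f|\le s\})\le Ls^\theta$ for $s<1/L$. Throughout the proof, $s$ and $r$ are sufficiently small.

*Step 1: A local bound.* Let $\mathcal K$ be the compact set of degree-$\ell$ Taylor polynomials of functions in $\mathcal F$ at points of $X$, each recentered at $0$. No $P\in\mathcal K$ admits, in any analytic coordinates, weights $w_i\ge1/\alpha$ with sum less than $\theta$. Indeed, both $P$ and the Taylor remainder would be $O(s)$ on the corresponding box, contradicting flatness.

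In case ii), Lemma 4.1 thus shows that every $P\in\mathcal K$ is $\lambda$-stable at $0$. In case i), we only need to consider $P$ with a critical zero at $0$. If $\operatorname{lct}(P)<\theta^+$, then $\operatorname{lct}(P)\le\theta^-$ by Lemma 2.3. Increasing both weights from $(a_2)$ by $1/\alpha$ gives weights with sum at most $\theta^-+2/\alpha<\theta$, which is impossible. Hence $\operatorname{lct}(P)\ge\theta^+$, and $P$ is $\lambda$-stable by $(a_3)$.

In both cases, $(b)$, Markov's inequality and Taylor's theorem give, for all $f\in\mathcal F$ and $\xi\in X$,

$$\mu\big(B(\xi,2r)\cap\{|f|\le s\}\big)\le Cs^\lambda\qquad\text{if }s\ge r^\alpha. \tag{5}$$

*Step 2: Degenerate points are rare.* Let $j:=\lfloor1/\theta\rfloor$. Since $1/j\in\Theta$ and $1/j\ge\theta$, we have $\lambda<1/j$. In case i), put

$$W_f:=\max_{|\beta|\le j}|\partial^\beta f|,\qquad m:=j+1,\qquad\kappa:=\theta-1/m.$$

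In case ii), let $\sigma_1\ge\sigma_2\ge\sigma_3$ be the absolute values of the eigenvalues of $\nabla^2f$, and put

$$W_f:=\max\{|f|,|\nabla f|,\sigma_2\},\qquad m:=3,\qquad\kappa:=1/7.$$

In both cases $0<\kappa\le1/m$ and $\alpha>m/\kappa$, where in case i) we use $1/m\le\theta^-$. Fix $K\in(1/\kappa,\alpha/m)$ and $\gamma\in(1,K\kappa)$. Note that $\alpha>mK\ge m+K$.

For small $\eta$, every connected subset of $\{W_f\le\eta\}$ has diameter at most $C\eta^\kappa$. To see this, observe that each of its points is the center of a box on which $|f|\le C\eta$. The sides of the box are $\eta^{1/m},\eta^{1/m}$ in case i) and $\eta^{1/2},\eta^{1/3},\eta^{1/3}$ in case ii). A connected set of diameter $t$ provides at least $ct\eta^{-1/m}$ disjoint boxes. Flatness gives $t\eta^{1/m}\le C\eta^\theta$ in the first case and $t\eta^{5/6}\le C\eta^\theta$ in the second, as required.

Now let $B=B(\xi,r)$ with $\xi\in X$, let $\eta:=r^K$, and let $P$ be the Taylor polynomial of $f$ at $\xi$. On $B$ we have $|W_f-W_P|\le Cr^{\alpha-m+1}\le\eta$, and so

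$$B\cap\{W_f\le\eta\}\subset B\cap\{W_P\le2\eta\}\subset\{W_f\le3\eta\}.$$

The middle set belongs to a fixed semialgebraic family, so its number of components is bounded by a constant $N$ (Bochnak et al., 1998). Each component has diameter at most $Cr^{K\kappa}\le r^\gamma$. Consequently,

$$B\cap\{W_f\le\eta\}\text{ is covered by }N\text{ balls of radius }r^\gamma\text{ with centers in }X. \tag{6}$$

*Step 3: The remaining points.* Keep $B$ and $\eta$ as above, and let $s\le s':=r^\alpha$. Note that $s'=o(\eta^m)$ as $r\to0$. For $Y:=B\cap\{W_f>\eta\}\cap\{|f|\le s\}$, we show that

$$\mu(Y)\le C\Big(\frac s{s'}\Big)^{1/j}\log(1/s)\ \mu\big(2B\cap\{|f|\le2s'\}\big). \tag{7}$$

Cover $Y$ by balls $B'$ of radius $c\eta$, centered in $Y$, whose doubles have bounded overlap. It suffices to prove (7) with $B'\cap\{|f|\le s\}$ and $2B'$ in place of $Y$ and $2B$. At the center of $B'$ we have $|f|<\eta<W_f$, which leaves two possibilities.

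The first is that a directional derivative of some order $1\le i\le j$ has absolute value $A\ge c'\eta$ at the center. If $c$ is small, this absolute value stays in $[A/2,2A]$ on $2B'$. Fix a line in that direction, and let $I$ be the longest of the at most $i$ intervals in which it meets $B'\cap\{|f|\le s\}$. By $(a_1)$, $A|I|^i\le Cs$.

For $1\le t\le(s'/s)^{1/i}$, the concentric dilate $tI$ has length at most $C(s'/\eta)^{1/i}=o(\eta)$, so it lies in $2B'$. Interpolation at $i$ equally spaced points of $I$ gives

$$|f|\le Cst^{i-1}+CA(t|I|)^i\le Cst^i\qquad\text{on }tI.$$

Choosing $t=\max\{1,c(s'/s)^{1/i}\}$, we obtain $tI\subset\{|f|\le s'\}$. Integration over all parallel lines proves the required bound.

The second possibility is that $d=3$, $j=1$, and $\sigma_2>\eta$ at the center. Slice $2B'$ by planes parallel to the eigenvectors belonging to $\sigma_1$ and $\sigma_2$, and stretch these two coordinates by $\sqrt{\sigma_1}$ and $\sqrt{\sigma_2}$. On each slice, the Hessian of $f$ is then within $1/10$ of a fixed matrix $\operatorname{diag}(\pm1,\pm1)$. In particular, the planar gradient $\nabla f$ is bi-Lipschitz.

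Cover the slice of $B'$ by discs $\Delta$ of radius $\varrho:=c''\eta^{3/2}$ whose doubles lie in $2B'$ and have bounded overlap. We have $s'\le\varrho^2$ and $G:=\max_{2\Delta}|\nabla f|\ge\varrho$. If $\Delta$ meets $\{|f|\le s\}$, then the areas satisfy

$$|\Delta\cap\{|f|\le s\}|\le Cs\log(1/s)\frac{\varrho}{G},\qquad|2\Delta\cap\{|f|\le2s'\}|\ge cs'\frac\varrho G. \tag{8}$$

Indeed, if $G\ge20\varrho$, some directional derivative lies between $G/2$ and $G$ throughout $2\Delta$, and both bounds follow by integrating along that direction.

Suppose instead that $G<20\varrho$. The set $\{|\nabla f|\le\sqrt s\}$ has area $O(s)$. Each dyadic set $\{t\le|\nabla f|\le2t\}$ is covered by boundedly many discs of radius $t/10$, and each of these contributes $O(s)$ by $(a_1)$. This proves the first bound. For the second, take a point of $\Delta$ with $|f|\le s$, and let $t$ be the length of its gradient. If $t\le\sqrt{s'}$, then $|f|\le2s'$ on a disc of radius $c\sqrt{s'}$ around it. Otherwise $|f|\le2s'$ on a strip of length $ct$ and width $cs'/t$ along the level curve through it.

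Summing (8) over the discs and integrating over the slices completes the proof of (7). Together with (5) and $\lambda<1/j$, this yields

$$\mu(Y)\le Cs^\lambda\log(1/s). \tag{9}$$

*Step 4: Iteration.* Cover $X$ by boundedly many balls of a fixed small radius. If a ball has radius $r$ with $r^\alpha\ge s$, use (9) on $Y$ and replace the ball by the $N$ balls from (6). If $r^\alpha<s$, use (5) and stop. Each generation replaces $r$ by $r^\gamma$, so there are $O(\log\log(1/s))$ generations and at most $(\log(1/s))^C$ balls altogether. Hence $V(s)\le Cs^\lambda(\log(1/s))^C$. Applying this with a slightly larger $\lambda$ removes the logarithm. $\square$

## 5 Optimal Rates

Our lower bounds exploit that $\rho^*$ is unknown. Raising the saddle between the clusters by an undetectable amount $\varepsilon$ raises $\rho^*$ by $\varepsilon$. This changes the clusters wherever $\rho^*<h\le\rho^*+\varepsilon$, even far from the saddle. We may therefore place a suitable singularity elsewhere, provided it creates no further cluster.

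To this end, we call smooth functions $F_\varepsilon:\mathbb R^d\to\mathbb R$, defined for small $\varepsilon>0$, *craters of exponent $\vartheta$* if the following conditions hold uniformly in $\varepsilon$.

$(c_1)$ The functions and each of their derivatives are locally bounded, and $F_\varepsilon(x)\to\infty$ as $|x|\to\infty$.

$(c_2)$ All sets $\{F_\varepsilon\ge v\}$ are path connected.

$(c_3)$ For $v\in\{0,\varepsilon\}$ and small $s$, we have $\mu(\{|F_\varepsilon-v|\le s\})\le Cs^\vartheta$.

$(c_4)$ We have $\mu(\{0<F_\varepsilon\le\varepsilon\})\ge c\varepsilon^\vartheta$.

**Lemma 5.1.** *Let $d\ge2$, with $\theta<1$ if $d=2$. Suppose that craters of some exponent $\vartheta\ge\theta$ exist. If $L$ is sufficiently large, then $R_n\ge cn^{-\alpha\vartheta/(2\alpha+d)}$ for all large $n$. If $d\ge4$, then also $R_n\ge c\varepsilon_n^\vartheta$.*

*Proof.* Write $x=(x',x_d)$ and define

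$$H_0(x):=4x_d^2-x_d^4-G(x'),\qquad G(x'):=\varphi(x_1)+\sum_{i=2}^{d-1}x_i^2.$$

For $d\le3$, let $\varphi(t):=t^2$ and $\delta:=n^{-1/(2\alpha+d)}$. For $d\ge4$, let $\varphi\ge0$ be smooth and convex with zero set $[-1,1]$, and let $\delta:=\varepsilon_n^{1/\alpha}$. Choose $3\delta$-separated points $z_1,\dots,z_N$ in $\{G=0,\ x_d=0\}$, with $N=1$ for $d\le3$ and $N\ge c/\delta$ for $d\ge4$.

Let $\psi_0\ge0$ be smooth, even, nonincreasing on $[0,\infty)$ and supported in $[-1,1]$, with $\psi_0(0)=1$. Put $\psi(x):=\prod_i\psi_0(x_i/\delta)$ and $\varepsilon:=a\delta^\alpha$ for a small constant $a>0$. Finally, let $H_k:=H_0+\varepsilon\psi(\cdot-z_k)$.

Since $\alpha\ge2$, the $x_d$-derivative of the perturbation is at most $Ca|x_d|$ in absolute value. Thus every $H_k$ increases in $|x_d|$ up to $\sqrt2$ and decreases afterwards. From any point we can ascend vertically to $x_d=\pm\sqrt2$, and then horizontally to one of the points $\pm\sqrt2e_d$. For $v\le1$, every component of $\{H_k\ge v\}$ therefore contains one of these two points. They lie in the same component exactly when $v\le\max_{x_d=0}H_k$. This maximum equals $0$ for $k=0$ and $\varepsilon$ for $k\ge1$.

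Next we check flatness at these levels. For $d\ge3$, use polar coordinates with radius $t$ in the variables $(x_{d-2},x_{d-1})$. Then $\partial_tH_k\le-2t$, which gives the bound $Cs$. For $d=2$, the origin is the only critical zero of $H_0$, and $\nabla H_k$ is uniformly bi-Lipschitz near it. The dyadic argument for (8) gives the bound $Cs\log(1/s)$.

Let $\Lambda$ be smooth and nondecreasing, with $\Lambda(t)=t$ for $|t|\le1$ and $\Lambda(t)=\pm2$ for $\pm t\ge3$. Fix a ball $O\subset\{H_0>3\}$ centered at $\sqrt2e_d$. Define

$$g_0(x):=\begin{cases}\Lambda(H_0(x)),&x\notin O,\\ \Lambda\big(F_\varepsilon(A(x-\sqrt2e_d))\big),&x\in O,\end{cases}$$

where the constant $A$ is so large that $g_0=2$ near $\partial O$. For $k\ge1$, define

$$g_k:=g_0+\varepsilon\psi(\cdot-z_k)-\varepsilon\psi(\cdot-z_k+\sqrt2e_d).$$

The last term restores the integral and affects no level $v\le1$. Inserting the crater does not change the number of components at these levels, by $(c_2)$ and because $\partial O$ is connected. The functions $2+g_k$ are nonnegative, smooth and compactly supported. After a common dilation and normalization they become densities $h_k$. By $(c_1)$ and $(c_3)$, these belong to $\mathcal P$ if $L$ is large.

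The differences $h_k-h_0$ have disjoint supports, on which $h_0$ is bounded below. Writing $P_k$ for the distribution with density $h_k$, we obtain

$$\chi^2\Big(\frac1N\sum_{k=1}^NP_k^n,\ P_0^n\Big)\le\frac1N\exp\big(Ca^2n\delta^{2\alpha+d}\big),$$

which is bounded if $a$ is small. Inside the image of $O$, the union of the clusters is the same for all $k\ge1$. By $(c_4)$, it differs from the union for $k=0$ by a set of measure at least $c\varepsilon^\vartheta$. Le Cam's method (Tsybakov, 2009, Chapter 2) now gives $R_n\ge c\varepsilon^\vartheta$. $\square$

With these preparations, we can determine the rates.

**Theorem 5.2.** *Let $\alpha\ge2$, and let $L$ be sufficiently large in terms of $d$, $\alpha$ and $\theta$. As $n\to\infty$, the following statements hold.*

*i) If $d\ge4$ and $\theta\in(0,1]$, then $c\varepsilon_n^\theta\le R_n\le C\varepsilon_n^\theta$.*

*ii) If $d=3$ and $\alpha>21$, then $R_n=\varepsilon_n^{41/42+o(1)}$ for $\theta=41/42$, while $R_n=\varepsilon_n^{1+o(1)}$ for every $\theta\in(41/42,1]$.*

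*iii) If $d=2$, $\theta\in(0,1)$ and $\alpha>(1+1/\theta)/(\theta-\theta^-)$, then $R_n=\varepsilon_n^{\theta^++o(1)}$.*

*iv) If $d=1$, $1/\alpha<\theta\le1/2$ and $k:=\lfloor1/\theta\rfloor$, then $R_n=\varepsilon_n^{\vartheta+o(1)}$, where $\vartheta=1/k$ for odd $k$ and $\vartheta=\frac{\alpha-1}{\alpha(k-1)}$ for even $k$.*

*In particular, $\varepsilon_n^\theta$ is the optimal rate for all $\alpha\ge2$ and all admissible $\theta$ if and only if $d\ge4$.*

Algorithm 1 attains these rates without knowing $\theta$, except that for $d=1$ and even $k$ it needs the additional step described in the proof.

Sriperumbudur and Steinwart (2012) point out that having to estimate $\rho^*$ could make clustering harder than level set estimation. Part iv) shows that it can also make clustering easier. For even $k$, densities of the local form $\rho+x^k$ and $\rho+x^k-a\delta^\alpha\psi_0(x/\delta)$ both have flatness exponent $1/k$ at a known level $\rho$, and their level sets differ by $c\delta^{\alpha/k}$. Level set estimation thus cannot beat the exponent $1/k$, which is smaller than $\vartheta$. For $k=2$, the clusters are learned at the rate $n^{-(\alpha-1)/(2\alpha+1)}$, against $n^{-\alpha/(4\alpha+2)}$ for the level set.

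We have not optimized the conditions on $\alpha$ in ii) and iii). The theorem also leaves the exponent undetermined for $d=3$ and $\theta<41/42$.

*Proof.* The upper bounds in i)–iii) follow from Theorem 3.1, combined with (1) or Theorem 4.2. By Lemma 5.1, the lower bounds follow once we construct suitable craters.

*Craters for i).* There are even integers $p,k\ge2$ with

$$\theta_0:=\frac1p+\frac1k\le\theta\le\frac1p+\frac3{2k}.$$

For $\theta\ge3/4$, take $p=4$ and $k=2$. Otherwise take the smallest even $p$ with $1/p<\theta$. Then $\theta-1/p\le1/4$, and the intervals $[\frac1k,\frac3{2k}]$, $k=4,6,\dots$, cover $(0,3/8]$.

Put $\nu:=(d-3)/2\ge1/2$ and $\tau:=8\varepsilon^{(\theta-\theta_0)/\nu}\in[8\varepsilon^{1/k},8]$, and define

$$F_\varepsilon(x):=x_d^p+(|x'|^2-\tau)^k-\varepsilon.$$

This function is minimal on a sphere whose radius is tuned to $\varepsilon$. Condition $(c_1)$ is clear, and $(c_2)$ holds because $F_\varepsilon$ increases with $|x_d|$.

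In the variables $w:=|x'|^2-\tau$ and $x_d$, the measure $\mu$ has density $c(w+\tau)_+^\nu$. The planar set $\{x_d^p+w^k\le v\}$ has area $cv^{\theta_0}$. For $v\le3\varepsilon$, we have $|w|\le\tau/4$ on this set, so the density there is comparable to $\tau^\nu$, and hence to $\varepsilon^{\theta-\theta_0}$. This gives $(c_4)$.

For $s\le\varepsilon$, it also bounds the measure in $(c_3)$ by $C\varepsilon^{\theta-1}s\le Cs^\theta$. For $\varepsilon\le s\le1$, that measure is at most $Cs^{\theta_0}(\tau^\nu+s^{\nu/k})\le Cs^\theta$. Thus the $F_\varepsilon$ are craters of exponent $\theta$.

*Craters for ii) and iii).* For exponent $1$, take $F=|x|^2-1$. For the other exponents, start from

$$f=x^2+y^3+z^7\qquad\text{or}\qquad f=x^ay^b(x^p+y^q).$$

The first polynomial is used for $\vartheta=41/42$, and the second for $\vartheta=\theta^+<1$, written as in Definition 2.2. In both cases there are positive weights $w_i$ with sum $\vartheta$ such that

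$$f(t^{w_1}\sigma_1,\dots,t^{w_d}\sigma_d)=t\,\omega(\sigma),\qquad t>0,\ |\sigma|=1,$$

where $\omega$ is the restriction of $f$ to the unit sphere. Near each of its zeros, $\omega=\pm u^i$ for a local coordinate $u$ and some $i<1/\vartheta$. Moreover, $d\mu=t^{\vartheta-1}(\sum_iw_i\sigma_i^2)\,dt\,d\sigma$.

Let $\chi$ be smooth, with $\chi=0$ on $[0,1]$, $\chi''>0$ on $(1,\infty)$ and $\chi(t)/t\to\infty$. Put $F:=f+\chi(t)$. Conditions $(c_1)$ and $(c_4)$ are immediate.

For fixed $\sigma$, the function $F$ is convex in $t$. Hence every point can be joined by an ascending path to infinity or to the origin. The origin is joined to infinity by the ascending path given by any $\sigma$ with $\omega(\sigma)>0$. This proves $(c_2)$.

To check $(c_3)$, fix $t_1>1$ close to $1$ and consider three regions.

- For $t\le1$ we have $F=f$. Since $\int|\omega|^{-\vartheta}d\sigma<\infty$, we have $\mu(\{0<\pm f\le s\})=c_\pm s^\vartheta$ with finite $c_\pm$. Subadditivity of $s^\vartheta$ gives the bound $Cs^\vartheta$ at every level.
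- For $1\le t\le t_1$, the condition $|F-v|\le s$ confines $\omega(\sigma)$ to an interval of length at most $2s$ near zero. By $(a_1)$, the corresponding $\sigma$ have measure at most $Cs^\vartheta$.
- For $t\ge t_1$, the quantity $t\,\partial_tF=F+t\chi'-\chi$ is bounded below by a positive constant wherever $|F|$ is small. This region contributes $O(s)$.

*Proof of iv).* Let $\mathcal F$ be as in the proof of Theorem 4.2, and note that $2\le k<\alpha$. If the derivatives of orders $0,\dots,k$ of some $f\in\mathcal F$ vanished at a common point, then $\{|f|\le s\}$ would contain an interval of length $cs^{1/\min\{k+1,\alpha\}}$. This contradicts flatness. By compactness,

$$\max_{0\le i\le k}|f^{(i)}|\ge c\quad\text{on }X,\qquad f\in\mathcal F. \tag{10}$$

Hence $V(s)\le Cs^{1/k}$ by $(a_1)$, which proves the upper bound for odd $k$.

Now let $k$ be even. By (1) and Definition 2.1, the clusters are adjacent intervals $(a_1,z)$ and $(z,a_2)$, each of length at least $L^{-2}$. The function $f=h-\rho^*$ changes sign at $a_1$ and $a_2$, and by (10) this persists under limits in $\mathcal F$. These zeros therefore have odd order, and compactness gives (10) near $a_1$ and $a_2$ with $k-1$ in place of $k$. By (3) and $(a_1)$, Algorithm 1 locates both points to within $C\varepsilon_n^{1/(k-1)}$.

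It remains to locate $z$ in the gap $J$ between $B_1$ and $B_2$. By Definition 2.1, $h'\le0$ on $J$ to the left of $z$, and $h'\ge0$ on $J$ to the right. A standard kernel estimator $\hat h'$ of $h'$ has uniform error at most $\varepsilon':=C\varepsilon_n^{(\alpha-1)/\alpha}$ with probability at least $1-1/n$.

Choose $\hat z\in J$ such that, on $J$, we have $\hat h'\le\varepsilon'$ to its left and $\hat h'\ge-\varepsilon'$ to its right. Such a point exists because $z$ qualifies. Then $|h'|\le2\varepsilon'$ between $z$ and $\hat z$. Since $f(z)=f'(z)=0$, (10) and $(a_1)$ yield $|\hat z-z|\le C(\varepsilon')^{1/(k-1)}$. Extending $B_1$ and $B_2$ to $\hat z$ proves the upper bound.

For the lower bounds, let $\delta:=n^{-1/(2\alpha+1)}$. We use a smooth bimodal density $h_0$ and a perturbation $h_1$.

For odd $k$, let $h_0=\rho^*+x^2$ near $z=0$, and let $h_0-\rho^*$ vanish to order $k$ at $a_1$ and to order one at $a_2$. Add $a\delta^\alpha\psi_0(x/\delta)$ and remove the same mass near a mode. This moves $a_1$ by at least $c\delta^{\alpha/k}$.

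For even $k$, let $h_0=\rho^*+x^k$ near $z=0$, with simple zeros of $h_0-\rho^*$ at $a_1$ and $a_2$. Subtract $a\delta^\alpha\psi_1(x/\delta)$, where $\psi_1$ is smooth, odd, compactly supported and equal to the identity near zero. Since $\alpha>k$, the derivative $h_1'$ has a single zero near the origin for small $\delta$. It lies at distance $c\delta^{(\alpha-1)/(k-1)}$ from $z$.

In both cases $h_0$ and $h_1$ satisfy (1) by $(a_1)$, and hence belong to $\mathcal P$. Their $n$-fold products have bounded $\chi^2$-divergence, so Le Cam's method completes the proof. $\square$
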